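# Exact orderings of path-complete Lyapunov functions through one- and two-sided composition lifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-complete graphs encode systems of Lyapunov inequalities for switched systems, and lifts serve to compare them combinatorially. For templates closed under composition with invertible dynamics, Jongeneel and Jungers refuted the conjectured characterization and proved that simulation by a transitive composition lift is sufficient. We prove that it is also necessary when the ordering is required for every class of invertible dynamics. For a fixed class, such as all invertible matrices, necessity can fail. We determine the exact ordering for every class of invertible $n\times n$ matrices, $n\ge2$, with a Schur stable matrix in its interior, provided the simulated graph is strongly connected. It is given either by the transitive lift or by a new two-sided lift, and a condition on the class tells which. Under the same connectivity assumption, both simulation problems are NP-complete, and a failure of simulation produces a strict gap between joint spectral radius bounds for a suitable template of quadratic forms or norms.

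## I. Introduction

Multiple Lyapunov functions are a standard tool to certify stability of the origin under a switched system
$$x(k+1)=f_{\sigma(k)}(x(k)),\qquad \sigma(k)\in\Sigma. \tag{1}$$
Here the switching is arbitrary, $\Sigma=\{1,\dots,d\}$ with $d\ge2$, and $F=(f_i)_{i\in\Sigma}$ consists of continuous maps of $\mathbb R^n$ fixing $0$. The framework of Ahmadi, Jungers, Parrilo and Roozbehani [2] records the inequalities between these functions in a graph. Let $\mathrm{Lyap}_0(\mathbb R^n)$ be the set of continuous, positive definite, radially unbounded functions.

**Definition I.1 (Path-complete Lyapunov functions).** A finite labeled digraph $\mathcal G=(S,E)$, with $E\subseteq S\times S\times\Sigma$, is *path-complete*, written $\mathcal G\in\mathrm{pc}(\Sigma)$, if every word in $\Sigma^*$ labels a path. A family $(V_s)_{s\in S}$ in $\mathrm{Lyap}_0(\mathbb R^n)$ is *admissible* for $\mathcal G$ and $F$ if $V_a\ge V_b\circ f_i$ for all $(a,b,i)\in E$.

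In practice one searches in a prescribed set of functions $\mathcal V$, the *template*. Different graphs then give tests of different strength, and [2, Sec. 7] asks how to compare them.

**Definition I.2 (Preorders).** Let $\mathcal F$ be a class of maps. We write $\mathcal G\le_{\mathcal V,\mathcal F}\mathcal H$ if every system with maps in $\mathcal F$ that has an admissible family in $\mathcal V$ for $\mathcal G$ also has one for $\mathcal H$. A template is *$\mathcal F$-closed* if $V\circ f\in\mathcal V$ for all $V\in\mathcal V$ and $f\in\mathcal F$ of matching dimension. We write
$$\mathcal G\sqsubseteq_{\mathcal F}\mathcal H$$
if $\mathcal G\le_{\mathcal V,\mathcal F}\mathcal H$ for every $\mathcal F$-closed template $\mathcal V$.

For matrices $\mathcal A=(A_i)_{i\in\Sigma}$, let $\rho_{\mathcal G,\mathcal V}(\mathcal A)$ be the infimum of the $r>0$ such that $\mathcal V$ contains an admissible family for $\mathcal G$ and $r^{-1}\mathcal A$. This is an upper bound on the joint spectral radius (JSR) $\rho(\mathcal A)$ [1], [2].

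A graph $\mathcal G$ *simulates* $\mathcal H$ if some map from the nodes of $\mathcal H$ to those of $\mathcal G$ sends each edge to an edge with the same label. Philippe and Jungers [3] showed that simulation characterizes the ordering over all templates. Debauche, Della Rossa and Jungers characterized the orderings for templates closed under minima, maxima [4] or sums [5], each through simulation by a lift of $\mathcal G$. They also introduced composition lifts [6], and the analogous characterization was conjectured in [7, Conj. 8.20]. Jongeneel and Jungers disproved that conjecture. They proposed the transitive closure $(\mathcal G^\circ)^+$ of the composition lift, which we abbreviate to $\mathcal G^+$, and obtained one implication.

**Theorem I.3 ([1, Sec. IV-B]).** *Let $\mathcal G,\mathcal H\in\mathrm{pc}(\Sigma)$ and let $\mathcal F$ consist of continuous invertible maps. If $\mathcal G^+$ simulates $\mathcal H$, then $\mathcal G\sqsubseteq_{\mathcal F}\mathcal H$.*

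We are not aware of a converse, or of a decision procedure for this preorder. The existence of abstract lifts for general preorders is announced in [1], [8]. The more recent work [9] uses lifts to refine a graph for one given system.

We prove the following.

1. The converse of Theorem I.3 holds for all path-complete graphs when the ordering is required for every class $\mathcal F$. One fixed set of $2\times2$ matrices already forces the simulation (Theorem IV.1).
2. Fix $n\ge2$ and a class $\mathcal F\subseteq\mathsf{GL}(n,\mathbb R)$ with a Schur stable matrix in its interior. Then $\sqsubseteq_{\mathcal F}$ is characterized either by $\mathcal G^+$ or by a two-sided lift $\mathcal G^\pm$, according to an explicit condition on $\mathcal F$ (Theorem IV.2).
3. Failure of simulation gives a strict gap between JSR bounds. For $\mathcal G^+$ the witnessing template consists of quadratic forms, and for $\mathcal G^\pm$ it consists of norms on $\mathbb R^3$ (Theorem IV.3).
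4. If $\mathcal H$ has $N$ nodes, at most $N-1$ compositions are needed, and this is sharp. Both simulation problems are NP-complete (Lemma III.2, Example III.3 and Theorem IV.5).

Items 2–4 assume that $\mathcal H$ is strongly connected, which is part of the standing assumption in [1], [6]. Throughout, $\mathcal G=(S,E)$, the graph $\mathcal H$ has $N$ nodes, and $p,q$ denote nodes of $\mathcal H$.

## II. The transitive composition lift

Let $\mathbb F$ be the free group on $\Sigma$, with empty word $\epsilon$. We call the elements of $\Sigma^*\subset\mathbb F$ *positive*. For invertible maps and $g=i_1^{e_1}\cdots i_k^{e_k}\in\mathbb F$, put
$$f_g=f_{i_k}^{e_k}\circ\cdots\circ f_{i_1}^{e_1},\qquad\text{so that } f_{gh}=f_h\circ f_g .$$
Matrix products $A_g$ follow the same convention. The notation $s\xrightarrow{w}t$ means that $w$ is positive and labels a path from $s$ to $t$. The empty path is allowed.

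**Definition II.1 (Transitive lifts).** For $M\subseteq\mathbb F$, the graph $\mathcal G^M$ has node set $S\times M$. It has the edge $((s,g),(t,h),i)$ if and only if $s\xrightarrow{g^{-1}ih}t$ in $\mathcal G$. We write $\mathcal G^+$ when $M=\Sigma^*$, and $\mathcal G^-$ when $M=(\Sigma^*)^{-1}$.

The node $(s,g)$ stands for $V_s\circ f_g$. The graph $\mathcal G^+$ is the lift of [1, Sec. IV-B] written out. Indeed, the edges of the composition lifts are the inequalities $V_a\circ f_u\ge V_b\circ f_{uj}$, with $(a,b,j)\in E$ and $u\in\Sigma^*$. Chaining zero or more of them gives $V_s\circ f_u\ge V_t\circ f_{uw}$ for $s\xrightarrow{w}t$. This is an $i$-labeled edge from $(s,u)$ to $(t,v)$ exactly when $uw=iv$.

A simulation of $\mathcal H$ by $\mathcal G^M$ is thus an assignment $p\mapsto(s_p,g_p)\in S\times M$ such that
$$s_p\xrightarrow{\;g_p^{-1}i\,g_q\;}s_q\qquad\text{for every edge }(p,q,i)\text{ of }\mathcal H. \tag{2}$$

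**Lemma II.2 (Validity).** *Let $(V_s)$ be admissible for $\mathcal G$ and continuous invertible maps $F$. If (2) holds, then the functions $W_p=V_{s_p}\circ f_{g_p}$ are admissible for $\mathcal H$ and $F$.*

*Proof.* By invariance of domain the $f_i$ are homeomorphisms. They fix $0$, so $W_p\in\mathrm{Lyap}_0(\mathbb R^n)$. For an edge $(p,q,i)$, put $w=g_p^{-1}ig_q$. Then $V_{s_p}\ge V_{s_q}\circ f_w$, and hence $W_p\ge V_{s_q}\circ f_{g_pw}=W_q\circ f_i$. ∎

For positive $g_p$ this is Theorem I.3. The next example shows that its converse fails for the class of all invertible matrices, even if one may choose between $\mathcal G^+$ and $\mathcal G^-$.

The *flower* of a finite set $C$ of nonempty words has a center $a$ and, for each $w\in C$, a cycle through $a$ labeled $w$. These cycles share only $a$.

**Example II.3 (Neither direction suffices).** Let $\Sigma=\{1,2\}$ and let $\mathcal G$ be the flower of $\Sigma^3$. Let $\mathcal H$ have nodes $o,b_1,b_2,c_1,c_2$ and edges
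$$(o,b_i,i),\qquad (b_i,c_k,j),\qquad (c_k,o,k),\qquad i,j,k\in\Sigma.$$
Both graphs are strongly connected and path-complete. They are also non-redundant in the sense of [1]: deleting any edge destroys path-completeness. To see this, note that a deletion removes the only closed path at $a$, or at $o$, with some label $w\in\Sigma^3$. A path labeled $w1w1w$ would have to visit that node at one of the times $0,4,8$ and then read $w$.

The assignment
$$o\mapsto(a,\epsilon),\qquad b_i\mapsto(a,i^{-1}),\qquad c_k\mapsto(a,k)$$
satisfies (2). By Lemma II.2, $\mathcal G\sqsubseteq_{\mathcal F}\mathcal H$ for $\mathcal F=\mathsf{GL}(n,\mathbb R)$.

In $\mathcal G^+$, every edge leaving a node $(s,u)$ with $u\ne\epsilon$ carries the first letter of $u$. It follows that $(a,\epsilon)$ is the only node with both outgoing labels. A simulation would send both $o$ and $b_1$ to this node, which has no loop. So $\mathcal G^+$ does not simulate $\mathcal H$. The same argument with incoming labels, applied to $c_1$ and $o$, rules out $\mathcal G^-$. ∘

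## III. The two-sided composition lift

Example II.3 suggests allowing forward and backward compositions in the same certificate.

**Definition III.1 (Two-sided lift).** We set $\mathcal G^\pm=\mathcal G^M$ for $M=\Sigma^*\cup(\Sigma^*)^{-1}$.

### A. Properties of the two-sided lift

The next lemma shows that words with mixed signs are unnecessary and that only a finite part of the lift matters. Its first step is the classical description of conjugate words, see [10, Ch. I]. Compare the inner and outer witnesses of [11].

**Lemma III.2 (Finite depth).** *Let $\mathcal H\in\mathrm{pc}(\Sigma)$ be strongly connected, and let (2) hold with $g_p\in\mathbb F$. Then $|g_p|\le N-1$ for each $p$, and one of the following holds:*

- *$g_p$ is positive, and every path of length $|g_p|$ starting at $p$ has label $g_p$;*
- *$g_p^{-1}$ is positive, and every path of length $|g_p|$ ending at $p$ has label $g_p^{-1}$.*

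*In particular, every simulation of $\mathcal H$ by $\mathcal G^{\mathbb F}$ is a simulation by $\mathcal G^\pm$.*

*Proof.* Suppose $g_p\neq\epsilon$, and let $\alpha$ label a nonempty closed path at $p$. By (2), the word $g_p^{-1}\alpha g_p$ is positive. Conjugate cyclically reduced words are cyclic shifts of each other, and the centralizer of $\alpha$ in $\mathbb F$ is generated by the primitive root $\theta$ of $\alpha$. Hence $g_p=\theta^ku$, where $k\in\mathbb Z$ and $\theta=uv$ with $u,v$ positive.

If $k\ge0$, then $g_p$ is a prefix of a power of $\alpha$. If $k<0$, then $g_p^{-1}=v\theta^{-k-1}$ is a suffix of a power of $\alpha$. Which case occurs depends only on $g_p$. Every path starting or ending at $p$ extends to a closed path at $p$, so the alternative follows.

For the length bound, let $\ell_p$ be the supremum of the $k$ such that all paths of length $k$ from $p$ have the same label. Along an edge from $p$ to $q$ we have $\ell_p\le\ell_q+1$. Some $\ell_p$ is finite, since otherwise $\mathcal H$ would read at most $N$ words of each length. By strong connectivity, all $\ell_p$ are finite, and they take every integer value between their minimum $\mu$ and their maximum $\nu$.

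At most $d^{\nu-\ell_p}$ words of length $\nu$ can be read from $p$. Path-completeness therefore gives
$$1\le\sum_p d^{-\ell_p}\le\sum_p2^{-\ell_p}.$$
Select one node for each value $\mu+1,\dots,\nu$. Together these contribute less than $2^{-\mu}$ to the last sum, and every other node contributes at most $2^{-\mu}$. Thus
$$N-(\nu-\mu)+1>2^\mu\ge\mu+1,$$
that is, $\nu<N$. This bounds the positive words $g_p$. Reversing the edges of $\mathcal H$ bounds the others. ∎

**Example III.3 (The depth bound is sharp).** Let $\Sigma=\{1,2\}$ and $N\ge2$, with exponents denoting repeated letters. Let $\mathcal G$ be the flower of $C=\{12^j:0\le j<N\}\cup\{2^N\}$. Let $\mathcal H$ have nodes $p_0,\dots,p_{N-1}$ and edges
$$(p_0,p_j,1)\ \ (0\le j<N),\qquad (p_j,p_{j-1},2)\ \ (1\le j<N),\qquad (p_0,p_{N-1},2).$$
Both graphs are path-complete, because every word beginning with $1$ is a product of words in $C$. The assignment $p_j\mapsto(a,2^j)$ is a simulation by $\mathcal G^+$.

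Now take any simulation by $\mathcal G^\pm$. Lemma III.2 and the loop at $p_0$ force $p_0\mapsto(a,\epsilon)$. The lemma also forces $p_{N-1}\mapsto(s,2^k)$ with $0\le k\le N-1$. So $a\xrightarrow{12^k}s$ and $a\xrightarrow{2^{k+1}}s$. If $k<N-1$, the second path places $s$ at position $k+1$ inside the cycle labeled $2^N$, and the first path cannot exist. Hence $k=N-1$. For $N=2$, this pair is the counterexample of [1, Sec. IV-A]. ∘

### B. Generic matrices and rigid certificates

To prove converses, we must recover words from arbitrary changes of coordinates. We do this with matrices that have no accidental symmetries.

Call a tuple $(A_i)\in\mathsf{GL}(n,\mathbb R)^\Sigma$ *generic* if it has the following two properties.

- **(G1)** If $g,h\in\mathbb F$ are cyclically reduced and $\operatorname{tr}A_g=\operatorname{tr}A_h$, then each letter occurs equally often in $g$ and in $h$. Here $j^{-1}$ counts as an occurrence of $j$.
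- **(G2)** For every $m\ge1$, only scalar matrices commute with both $A_1^m$ and $A_2^m$.

Taking $h=\epsilon$ in (G1) shows that $g\mapsto A_g$ is injective on $\mathbb F$. The fact that $\mathsf{SL}_2$-characters determine cyclically reduced length is due to Horowitz [12], see also [13]. We include a proof of the version we need.

**Lemma III.4 (Generic tuples).** *Almost every tuple in $\mathsf{GL}(n,\mathbb R)^\Sigma$, $n\ge2$, is generic. So is almost every tuple in $\mathsf{SO}(3)^\Sigma$.*

*Proof.* Genericity requires that countably many rational functions of the entries do not vanish. For (G1) these are differences of traces. For (G2) they are sums of squares of minors of the linear commutation equations. The manifold $\mathsf{SO}(3)^\Sigma$ is connected and analytic, so in both settings it suffices to show that none of these functions vanishes identically.

For (G1), let $P_j$ be the orthogonal projections onto lines in $\mathbb R^2$ that are pairwise neither equal nor perpendicular. Put $X_j=t_jP_j+t_j^{-1}(I-P_j)$. Let $g\neq\epsilon$ be cyclically reduced, with $n_j$ occurrences of $j^{\pm1}$. The part of total degree $|g|$ of the Laurent polynomial $\operatorname{tr}X_g$ is $c\prod_jt_j^{n_j}$, and there are no terms of higher degree.

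The coefficient $c$ is the trace of a product of rank-one projections, with $P_j$ for each letter $j$ and $I-P_j$ for each $j^{-1}$. Since $g$ is cyclically reduced, no two cyclically adjacent projections have perpendicular ranges. Hence $c\ne0$. As $\operatorname{tr}X_\epsilon=2$, both $\operatorname{tr}X_g$ and its square determine the $n_j$ for every cyclically reduced $g$.

For real $t_j$, the matrices $X_j\oplus I_{n-2}$ now settle the case of $\mathsf{GL}(n,\mathbb R)$. For $|t_j|=1$ we have $X_j\in\mathsf{SU}(2)$, and the images $R_j\in\mathsf{SO}(3)$ satisfy $\operatorname{tr}R_g=(\operatorname{tr}X_g)^2-1$. This settles the case of $\mathsf{SO}(3)$.

For (G2) in $\mathsf{GL}(n,\mathbb R)$, take $A_1$ diagonal with distinct positive entries, and $A_2$ invertible with all entries positive. In $\mathsf{SO}(3)$, take rotations by irrational multiples of $\pi$ about two axes that are neither parallel nor perpendicular. A matrix commuting with both $m$-th powers has the first axis inside an eigenspace. That eigenspace is invariant under the second $m$-th power, so it is all of $\mathbb R^3$. ∎

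A path-complete graph $\mathcal H$ has a path labeled $1^N2^N$, and each half of this path repeats a node. Hence there are nodes $p_1,o,p_2$ and integers $m\ge1$ and $k,l\ge0$ such that, in $\mathcal H$,
$$p_1\xrightarrow{1^m}p_1\xrightarrow{1^k}o\xrightarrow{2^l}p_2\xrightarrow{2^m}p_2. \tag{3}$$

**Lemma III.5 (From coordinates to words).** *Let $(A_i)$ be generic and let $\mathcal H\in\mathrm{pc}(\Sigma)$ be strongly connected. Suppose that invertible matrices $B_p$ and positive words $w_e$ satisfy*
$$B_qA_iB_p^{-1}=A_{w_e}\qquad\text{for every edge }e=(p,q,i). \tag{4}$$
*Then there are $c\ne0$ and $g_p\in\mathbb F$ such that $B_p=cA_{g_p}$ for all $p$, and $w_e=g_p^{-1}ig_q$ for all $e=(p,q,i)$.*

*Proof.* Multiplying (4) along a path from $p$ to $q$ labeled $\alpha$ gives $B_qA_\alpha B_p^{-1}=A_\beta$ with $\beta$ positive. Apply this to the two closed paths in (3). By (G1), $\beta$ equals $1^m$ and $2^m$, respectively. So $B_{p_1}$ commutes with $A_1^m$, and $B_{p_2}$ commutes with $A_2^m$.

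The connecting path in (3) gives a positive word $h$ with
$$A_h=B_{p_2}A_2^lA_1^kB_{p_1}^{-1}. \tag{5}$$
The two commutation relations imply
$$\operatorname{tr}(A_1^mA_h^{-1}A_2^mA_h)=\operatorname{tr}(A_1^mA_2^m).$$
Write $h=1^{k'}u\,2^{l'}$, where $u$ is empty or neither begins with $1$ nor ends with $2$. The left-hand side is the trace of $A_g$ for $g=u\,2^mu^{-1}1^m$. This word is cyclically reduced, so (G1) forces $u=\epsilon$. Now (5) reads
$$A_1^{k'}B_{p_1}A_1^{-k}=A_2^{-l'}B_{p_2}A_2^{l}.$$
This matrix commutes with both $A_1^m$ and $A_2^m$. By (G2) it equals $cI$, and so $B_{p_1}=cA_1^{k-k'}$.

By (4) and strong connectivity, every $B_p$ has the form $cA_{g_p}$. Substituting into (4) and using the injectivity of $g\mapsto A_g$ gives $w_e=g_p^{-1}ig_q$. ∎

Next we construct Lyapunov functions whose only inequalities of the form $V_s\ge V_t\circ C$, with $C$ an invertible matrix, are those imposed by the graph.

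**Lemma III.6 (Rigid certificates).** *Let the $A_i$ be invertible and strictly contracting in a common norm $\|\cdot\|$ on $\mathbb R^n$. For every $\mathcal G$ there are $V_s\in\mathrm{Lyap}_0(\mathbb R^n)$ such that, for all $s,t\in S$ and $C\in\mathsf{GL}(n,\mathbb R)$,*
$$V_s\ge V_t\circ C\iff C=A_w\text{ for some }w\text{ with }s\xrightarrow{w}t. \tag{6}$$

*Proof.* Call a triple $(s,t,C)$ *bad* if the right-hand side of (6) fails. Given a bad triple, choose $y\neq0$ outside the countably many proper subspaces $\ker(C-A_w)$ with $s\xrightarrow{w}t$. For $a\in S$, put
$$K_a=\{0\}\cup\{A_wy:s\xrightarrow{w}a\}.$$
These sets are compact by contractivity. They satisfy $A_iK_a\subseteq K_b$ for $(a,b,i)\in E$. Moreover, $y\in K_s$ and $Cy\notin K_t$.

Choose $\delta>0$ and an open neighborhood $U$ of $C$ such that $\operatorname{dist}(C'y,K_t)\ge2\delta$ for all $C'\in U$. Define
$$D_a(x)=\max\{0,\operatorname{dist}(x,K_a)-\delta\}.$$
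These functions satisfy $D_a\ge D_b\circ A_i$ on every edge, and they vanish for $\|x\|\le\delta$. Also $D_s(y)=0$, while $D_t(C'y)\ge\delta$ for $C'\in U$. All these properties persist, with the same $U$, if $y$ and $\delta$ are multiplied by a common positive number.

By second countability, countably many of the sets $\{(s,t)\}\times U$ cover all bad triples. Denote their data by $s_k,t_k,U_k,y_k,\delta_k,D^k_a$, for $k\ge1$. Rescaling successively, arrange that $\delta_k\ge k$ and $\delta_k\ge\|y_j\|$ for all $j<k$. Then choose $c_k>0$ successively so that
$$c_k\delta_k>\|y_k\|+\sum_{j<k}c_jD^j_{s_k}(y_k),$$
and set
$$V_a(x)=\|x\|+\sum_kc_kD^k_a(x).$$
The sum is locally finite, so $V_a\in\mathrm{Lyap}_0(\mathbb R^n)$. Each summand satisfies the edge inequalities, which proves "$\Leftarrow$".

For $j\ge k$ we have $D^j_{s_k}(y_k)=0$. Hence
$$V_{s_k}(y_k)<c_k\delta_k\le V_{t_k}(Cy_k)\qquad\text{for all } C\in U_k.$$
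Every bad triple therefore violates the left-hand side of (6). ∎

## IV. Main results

### A. Exact simulation relations

We start with the converse of Theorem I.3, which needs no connectivity assumption.

**Theorem IV.1 (The transitive composition lift is exact).** *There is a set $\mathcal F_0$ of $|\Sigma|$ invertible $2\times2$ matrices such that, for all $\mathcal G,\mathcal H\in\mathrm{pc}(\Sigma)$, the following are equivalent:*

1. *$\mathcal G^+$ simulates $\mathcal H$;*
2. *$\mathcal G\sqsubseteq_{\mathcal F}\mathcal H$ for every class $\mathcal F$ of continuous invertible maps fixing $0$;*
3. *$\mathcal G\sqsubseteq_{\mathcal F_0}\mathcal H$.*

*Proof.* By Lemma III.4, there is a generic tuple $(A_i)$ of strict Euclidean contractions in $\mathsf{GL}(2,\mathbb R)$. Let $\mathcal F_0$ consist of these matrices. The implication (1)⇒(2) is Theorem I.3, and (2)⇒(3) is immediate.

Assume (3), and take $(V_s)$ from Lemma III.6. The template $\{V_s\circ A_u:s\in S,\ u\in\Sigma^*\}$ is $\mathcal F_0$-closed and contains an admissible family for $\mathcal G$. It therefore contains an admissible family $V_{s_p}\circ A_{u_p}$ for $\mathcal H$. For an edge $(p,q,i)$, admissibility says
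$$V_{s_p}\ge V_{s_q}\circ A_{u_p^{-1}iu_q}.$$
By (6) and the injectivity of $g\mapsto A_g$, the assignment $p\mapsto(s_p,u_p)$ is a simulation by $\mathcal G^+$. ∎

We now fix the class of dynamics. For $\mathcal F\subseteq\mathsf{GL}(n,\mathbb R)$, let $\langle\mathcal F\rangle$ be the set of finite products of its elements, including $I$. Call $\mathcal F$ *reversible* if the interior of $\langle\mathcal F\rangle$ contains a scalar matrix.

**Theorem IV.2 (A dichotomy for linear dynamics).** *Let $n\ge2$, and let $\mathcal F\subseteq\mathsf{GL}(n,\mathbb R)$ have a Schur stable matrix in its interior. Let $\mathcal G,\mathcal H\in\mathrm{pc}(\Sigma)$, with $\mathcal H$ strongly connected.*

1. *If $\mathcal F$ is reversible, then $\mathcal G\sqsubseteq_{\mathcal F}\mathcal H$ if and only if $\mathcal G^\pm$ simulates $\mathcal H$.*
2. *If $\mathcal F$ is not reversible, then $\mathcal G\sqsubseteq_{\mathcal F}\mathcal H$ if and only if $\mathcal G^+$ simulates $\mathcal H$.*

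*Proof. Necessity.* A Schur stable matrix is a strict contraction in some norm, and so are all nearby matrices. By Lemma III.4, the interior of $\mathcal F$ contains a generic tuple $(A_i)$ of such contractions. Take $(V_s)$ from Lemma III.6, and consider the $\mathcal F$-closed template
$$\{V_s\circ B:s\in S,\ B\in\langle\mathcal F\rangle\}.$$
If $\mathcal G\sqsubseteq_{\mathcal F}\mathcal H$, this template contains an admissible family $V_{s_p}\circ B_p$ for $\mathcal H$. By (6), equation (4) holds with words satisfying $s_p\xrightarrow{w_e}s_q$. Lemma III.5 then gives $B_p=cA_{g_p}$ together with (2). By Lemma III.2, this is a simulation by $\mathcal G^\pm$.

Suppose that some $g_p$ equals $v^{-1}$ with $v$ positive and nonempty. Then $cI=B_pA_v$ lies in $B\cdot\operatorname{int}\mathcal F$ for some $B\in\langle\mathcal F\rangle$. This is an open subset of $\langle\mathcal F\rangle$, so $\mathcal F$ is reversible. In the second case of the theorem, therefore, all $g_p$ are positive.

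*Sufficiency.* The second case is Theorem I.3. In the first case, there are $c\ne0$ and a neighborhood $U$ of $I$ with $cU\subseteq\langle\mathcal F\rangle$. The group of matrices with positive determinant is connected, so each of its elements $X$ lies in $U^k$ for all large $k$. For these $k$ we have $c^kX\in\langle\mathcal F\rangle$.

Let $A_i\in\mathcal F$ be arbitrary, let $(V_s)$ be an admissible family for $\mathcal G$ in an $\mathcal F$-closed template, and let (2) hold. Each $A_{g_p}$ has the form $X$ or $A_jX$ with $\det X>0$. Hence, for one large $k$, all the matrices $c^kA_{g_p}$ lie in $\langle\mathcal F\rangle$. The functions $x\mapsto V_{s_p}(c^kA_{g_p}x)$ thus belong to the template. They are admissible for $\mathcal H$ by Lemma II.2, evaluated at $c^kx$. ∎

The first case covers $\mathsf{GL}(n,\mathbb R)$ and the class of invertible Schur stable matrices. In particular, $\mathcal G^\pm$ describes the ordering over all templates that are invariant under linear changes of coordinates. The second case covers the invertible nonnegative matrices, since they form a monoid whose interior contains only entrywise positive matrices. By Example II.3 the two orderings differ, even on non-redundant graphs.

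### B. Gaps in joint spectral radius bounds

The functions of Lemma III.6 need not be convex or homogeneous. We now show that both lifts remain exact for templates with these properties.

**Theorem IV.3 (Quadratic forms and norms).** *Let $\mathcal G,\mathcal H\in\mathrm{pc}(\Sigma)$, with $\mathcal H$ strongly connected.*

*(a) Consider tuples $\mathcal A$ of invertible matrices, together with templates $\mathcal V$ of positive definite quadratic forms that are closed under positive scaling and under composition with $\mathcal A$. If $\mathcal G^+$ simulates $\mathcal H$, then $\rho_{\mathcal H,\mathcal V}(\mathcal A)\le\rho_{\mathcal G,\mathcal V}(\mathcal A)$ for all such pairs. Otherwise, for every $r>1$ there is such a pair, in a dimension that may depend on $r$ and the graphs, with*
$$\rho(\mathcal A)=\rho_{\mathcal G,\mathcal V}(\mathcal A)=1,\qquad \rho_{\mathcal H,\mathcal V}(\mathcal A)\ge r.$$

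*(b) Consider tuples $\mathcal A$ of invertible matrices, together with $\mathsf{GL}(n,\mathbb R)$-closed templates $\mathcal V$ of norms. If $\mathcal G^\pm$ simulates $\mathcal H$, then $\rho_{\mathcal H,\mathcal V}(\mathcal A)\le\rho_{\mathcal G,\mathcal V}(\mathcal A)$ for all such pairs. Otherwise, there is such a pair with $n=3$ and*
$$\rho_{\mathcal G,\mathcal V}(\mathcal A)<\rho_{\mathcal H,\mathcal V}(\mathcal A).$$

In both parts, the first assertion is Lemma II.2 applied to scalar multiples of $\mathcal A$. It remains to construct the separating pairs. Building a system and quadratic forms from a graph is the strategy of [3]. In (a), the additional difficulty is that the template contains compositions of unbounded length, which we control with a $2\times2$ block.

*Proof of (a).* Fix $r>1$.

*Step 1: a block that bounds lengths.* Put $\delta=1/(d+1)$ and $\xi(i_1\cdots i_k)=\sum_ji_j\delta^j$. The map $\xi$ is injective on $\Sigma^*$, and $\xi(\alpha u)=\xi(\alpha)+\delta^{|\alpha|}\xi(u)$. Define Euclidean contractions
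$$X_i=\frac12\begin{pmatrix}1&i\delta\\0&\delta\end{pmatrix},\qquad\text{so that}\qquad X_u=2^{-|u|}\begin{pmatrix}1&\xi(u)\\0&\delta^{|u|}\end{pmatrix}.$$
The number $\ell_p$ in the proof of Lemma III.2 is finite, so two paths of equal length with different labels leave each node $p$. Extend them to closed paths and concatenate these in both orders. This gives closed paths at $p$ with distinct labels $\alpha_p,\alpha_p'$ of a common length $m_p$. Choose $T\geq1$ such that
$$2(2r)^{m_p}\delta^T<|\xi(\alpha_p)-\xi(\alpha_p')|\qquad\text{for all }p. \tag{7}$$

*Step 2: a block that records paths.* Let $\Omega$ be the set of positive words of length at most $T$, and fix $\Lambda>r^{2N}$. Extend the injection $v\mapsto vi$, defined for $|v|<T$, to a permutation $\pi_i$ of $\Omega$. On the space with basis $e_{s,u,v}$, where $(s,u,v)\in S\times\Omega\times\Omega$, define
$$\Pi_ie_{s,u,v}=\begin{cases}e_{s,u,vi},&|v|<T,\\ \Lambda^{-1/2}e_{s,u,\pi_i(v)},&|v|=T.\end{cases}$$
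Let $Q_t$ be the diagonal quadratic form with $Q_t(e_{s,u,v})=1$ if $s\xrightarrow{u^{-1}v}t$, and $Q_t(e_{s,u,v})=\Lambda$ otherwise.

For $(a,b,i)\in E$ we have $Q_a\ge Q_b\circ\Pi_i$. Indeed, both forms are diagonal, so it suffices to compare coefficients. If $|v|<T$, a path to $a$ extends along the edge to a path to $b$. If $|v|=T$, the coefficient of $Q_b\circ\Pi_i$ is at most $1$.

*Step 3: the separation.* Set
$$A_i=1\oplus X_i\oplus\Pi_i,\qquad V_s(x,y,z)=x^2+\|y\|_2^2+Q_s(z),$$
and let $\mathcal V=\{\kappa V_s\circ A_u:\kappa>0,\ s\in S,\ u\in\Sigma^*\}$. The family $(V_s)$ is admissible for $\mathcal G$, and the first block gives $\rho(\mathcal A)\ge1$. So $\rho(\mathcal A)=\rho_{\mathcal G,\mathcal V}(\mathcal A)=1$.

Suppose that $\rho_{\mathcal H,\mathcal V}(\mathcal A)<r$. By homogeneity, there are $\kappa_p,s_p,u_p$ with
$$\kappa_qV_{s_q}\circ A_{iu_q}\le r^2\kappa_pV_{s_p}\circ A_{u_p}\qquad\text{for every edge }(p,q,i). \tag{8}$$
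The first block gives $\kappa_q\le r^2\kappa_p$ on each edge. By strong connectivity, $\kappa_p/\kappa_q\le r^{2(N-1)}$ for all $p,q$.

Chain (8) along $\alpha\in\{\alpha_p,\alpha_p'\}$ and restrict to the second block. This gives $\|X_{\alpha u_p}y\|_2\le r^{m_p}\|X_{u_p}y\|_2$. Taking $y=(-\xi(u_p),1)^{\mathsf T}$ yields
$$|\xi(\alpha u_p)-\xi(u_p)|\le(2r)^{m_p}\delta^{|u_p|}.$$
Since $\xi(\alpha_pu_p)-\xi(\alpha_p'u_p)=\xi(\alpha_p)-\xi(\alpha_p')$, the triangle inequality and (7) give $|u_p|<T$.

Finally, evaluate (8) at the vector $e_{s_p,u_p,\epsilon}$ of the third block. We obtain
$$Q_{s_q}(e_{s_p,u_p,iu_q})\le r^2\kappa_p/\kappa_q\le r^{2N}<\Lambda.$$
Thus $s_p\xrightarrow{u_p^{-1}iu_q}s_q$ for every edge, and $\mathcal G^+$ simulates $\mathcal H$. ∎

For (b), we use convex hulls of orbits as unit balls, a familiar device in JSR theory [14]. The difficulty is that a sufficiently small linear image of one unit ball fits inside any other. Determinants along closed paths will rule out such images.

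*Proof of (b).* Fix a generic tuple $\mathcal A=(R_i)$ in $\mathsf{SO}(3)^\Sigma$, and let $L=2N+1$.

*Step 1: marking directions.* To each $s\in S$ attach three orthonormal frames, each given by the columns of a matrix in $\mathsf{SO}(3)$. Let $Y_s$ be their union. Choose the $3|S|$ frames with the following two properties.

- Any three vectors from three different frames are linearly independent and pairwise non-orthogonal.
- Consider the equations $\langle y,z\rangle^2=\langle R_uy',R_vz'\rangle^2$, where $y,z,y',z'$ are frame vectors and $u,v$ are positive words of length less than $L$. Each of them that holds for the chosen frames holds for all choices of frames.

This excludes only finitely many proper analytic subsets of $\mathsf{SO}(3)^{3|S|}$. Define the finite sets
$$Z_t=\{\pm R_wy: a\in S,\ y\in Y_a,\ a\xrightarrow{w}t,\ |w|<L\}.$$

**Claim.** *If $O\in\mathsf{SO}(3)$ maps at least one vector of each of the three frames of $s$ into $Z_t$, then $O=R_w$ for some $w$ with $s\xrightarrow{w}t$.*

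To prove the claim, write $Oy_j=\pm R_{w_j}y_j'$ as in the definition of $Z_t$, with $y_j$ in the $j$-th frame of $s$. For $j\ne k$, the equation
$$\langle y_j,y_k\rangle^2=\langle R_{w_j}y_j',R_{w_k}y_k'\rangle^2 \tag{9}$$
holds, so it is an identity in the frames. Its left-hand side depends on both the $j$-th and the $k$-th frame of $s$. Hence each of these two frames contains one of $y_j',y_k'$. Using both values of $k\ne j$, we see that $y_j'$ belongs to the $j$-th frame.

In the identity (9), place the frames so that $y_j=y_k$. Then $R_{w_j}y_j'=\pm R_{w_k}y_k'$. This remains true when the $j$-th frame is rotated about $y_j$, which forces $y_j'=y_j$. Likewise $y_k'=y_k$. The common vector $y_j=y_k$ was an arbitrary unit vector, so $R_{w_j}^{-1}R_{w_k}$ is scalar and therefore equals $I$.

Return to the chosen frames and put $w=w_1$. Since $y_1'\in Y_s$, we have $s\xrightarrow{w}t$. The orthogonal matrix $R_w^{-1}O$ has the eigenvectors $y_1,y_2,y_3$, with eigenvalues $\pm1$. These vectors are independent and pairwise non-orthogonal, so the matrix is scalar. Its determinant is $1$, which proves the claim.

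*Step 2: the norms.* Let $\mathbb B$ be the Euclidean unit ball. For $0<\lambda<1$, let $V_t^\lambda$ be the norm with unit ball
$$K_t^\lambda=\operatorname{conv}\Big(\lambda^L\mathbb B\cup\{\pm\lambda^{|w|}R_wy: a\in S,\ y\in Y_a,\ a\xrightarrow{w}t,\ |w|<L\}\Big).$$
Then $Y_t\subseteq K_t^\lambda\subseteq\mathbb B$, and $\lambda R_iK_a^\lambda\subseteq K_b^\lambda$ for $(a,b,i)\in E$. For the template
$$\mathcal V_\lambda=\{V_s^\lambda\circ B:s\in S,\ B\in\mathsf{GL}(3,\mathbb R)\}$$
we obtain $\rho_{\mathcal G,\mathcal V_\lambda}(\mathcal A)\le\lambda^{-1}$.

Suppose that $\rho_{\mathcal H,\mathcal V_\lambda}(\mathcal A)<\lambda^{-2}$ for every $\lambda$. It suffices to deduce that $\mathcal G^\pm$ simulates $\mathcal H$.

*Step 3: determinants.* For each $\lambda$, there is an admissible family $V^\lambda_{s_p}\circ B_p$ for $\mathcal H$ and $\lambda^2\mathcal A$. Replacing $B_p$ by $-B_p$ where needed, assume $\det B_p>0$. After a common rescaling, assume $\sum_p\|B_p\|_2=1$. For an edge $e=(p,q,i)$, admissibility says that
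$$C_e:=\lambda^2B_qR_iB_p^{-1}\quad\text{maps }K^\lambda_{s_p}\text{ into }K^\lambda_{s_q}.$$
Consequently $\|C_e\|_2\le\lambda^{-L}$. Also, $C_e$ maps an orthonormal frame into $\mathbb B$, so Hadamard's inequality gives $0<\det C_e\le1$.

Every edge lies on a closed path of some length $k\le N$. Along this path the determinants multiply to $\lambda^{6k}$. Therefore
$$\det C_e\ge\lambda^{6N}. \tag{10}$$
Let $\lambda\to1$ along a sequence on which the $s_p$ are constant, $B_p\to\bar B_p$ and $C_e\to O_e$. Then $\|O_e\|_2\le1$ and $\det O_e=1$, so $O_e\in\mathsf{SO}(3)$.

*Step 4: identifying the limits.* Let $y\in Y_{s_p}$ satisfy $O_ey\notin Z_{s_q}$, and put $\eta=C_ey/\|C_ey\|_2$. Since $C_ey\in K^\lambda_{s_q}$,
$$\|C_ey\|_2=\langle\eta,C_ey\rangle\le\max\Big\{\lambda^L,\ \max_{z\in Z_{s_q}}\langle\eta,z\rangle\Big\}.$$
We have $\eta\to O_ey$, so the inner maximum tends to a number smaller than $1$. Hence $\|C_ey\|_2\le\lambda^L$ eventually.

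If this applied to all three vectors of one frame, Hadamard's inequality would give $\det C_e\le\lambda^{3L}=\lambda^{6N+3}$, contradicting (10). So $O_e$ satisfies the hypothesis of the claim. We conclude that $O_e=R_{w_e}$ with $s_p\xrightarrow{w_e}s_q$, and
$$\bar B_qR_i=R_{w_e}\bar B_p. \tag{11}$$

*Step 5: invertibility.* By (11), $\ker\bar B_q=R_i\ker\bar B_p$ on every edge. All $\bar B_p$ thus have the same rank, and this rank is nonzero by the normalization. For the node $o$ in (3), the subspace $\ker\bar B_o$ is invariant under both rotations $R_1^m$ and $R_2^m$. The orthogonal projection onto it commutes with both, so it is scalar by (G2). Hence this kernel is $\{0\}$, and all $\bar B_p$ are invertible.

Lemma III.5, applied to (11), now gives (2). By Lemma III.2, $\mathcal G^\pm$ simulates $\mathcal H$. ∎

Part (b) also settles the ordering for smooth invertible dynamics.

**Corollary IV.4 (Diffeomorphisms).** *Let $\mathcal F$ be a class of $C^1$-diffeomorphisms fixing $0$ that is closed under inversion and contains $\mathsf{GL}(3,\mathbb R)$. Let $\mathcal G,\mathcal H\in\mathrm{pc}(\Sigma)$, with $\mathcal H$ strongly connected. Then $\mathcal G\sqsubseteq_{\mathcal F}\mathcal H$ if and only if $\mathcal G^\pm$ simulates $\mathcal H$.*

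*Proof.* Sufficiency is Lemma II.2. If there is no simulation, the preceding proof gives a $\lambda$ with $\rho_{\mathcal H,\mathcal V_\lambda}(\mathcal A)\ge\lambda^{-2}$. Consider the template of all functions $V_s^\lambda\circ\phi$, where $\phi$ is a $C^1$-diffeomorphism of $\mathbb R^3$ fixing $0$. It is $\mathcal F$-closed and contains an admissible family for $\mathcal G$ and $\lambda\mathcal A$.

Suppose it contains an admissible family $W_p=V^\lambda_{s_p}\circ\phi_p$ for $\mathcal H$ and $\lambda\mathcal A$. Since the dynamics are linear, the norms
$$x\mapsto\lim_{\tau\downarrow0}\tau^{-1}W_p(\tau x)=V^\lambda_{s_p}(D\phi_p(0)x)$$
are admissible too. This gives $\rho_{\mathcal H,\mathcal V_\lambda}(\mathcal A)\le\lambda^{-1}$, a contradiction. ∎

### C. Deciding the orderings

Although the lifts are infinite, Lemma III.2 makes the characterizations effective.

**Theorem IV.5 (Complexity).** *Suppose the input graphs $\mathcal G,\mathcal H$ are promised to be path-complete, with $\mathcal H$ strongly connected. Then deciding whether $\mathcal G^+$ simulates $\mathcal H$ is NP-complete, and so is deciding whether $\mathcal G^\pm$ does. Hardness holds for a fixed graph $\mathcal G$ with three nodes.*

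*Proof.* By Lemma III.2, a simulation consists of $N$ nodes of $\mathcal G$ and $N$ words of length less than $N$. Condition (2) is checked in polynomial time by reducing each word $g_p^{-1}ig_q$, testing that it is positive, and following it through $\mathcal G$. So both problems are in NP.

For hardness, we reduce from 3-colorability of connected graphs with at least one edge [15]. Given such a graph, form $\mathcal H$ by replacing each edge with arcs in both directions carrying every label. Form $\mathcal G$ from a triangle in the same way. Both graphs are strongly connected and path-complete. Every node of $\mathcal H$ has all incoming and all outgoing labels, so Lemma III.2 forces $g_p=\epsilon$. Simulations by either lift are then exactly the proper 3-colorings. ∎

## V. Conclusion and future work

The transitive composition lift of Jongeneel and Jungers captures exactly the comparisons that hold for all invertible dynamics and all templates closed under composition with them (Theorem IV.1). For a strongly connected graph $\mathcal H$, closure under all linear changes of coordinates leads to the two-sided lift instead, and closure under all $C^1$ changes of coordinates adds nothing further (Theorem IV.2 and Corollary IV.4). For such graphs, both orderings are decided by a finite search.

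Our characterizations quantify over families of templates. They do not determine the ordering for one prescribed template, such as the set of all quadratic forms. Two further questions remain: the ordering for templates closed under all homeomorphisms, and the complexity for non-redundant graphs, since the hard instances in Theorem IV.5 have redundant edges.

## References

[1] W. Jongeneel and R. M. Jungers, "Ordering and refining path-complete Lyapunov functions through composition lifts," *IEEE Conference on Decision and Control*, 2025. arXiv:2503.18189.

[2] A. A. Ahmadi, R. M. Jungers, P. A. Parrilo and M. Roozbehani, "Joint spectral radius and path-complete graph Lyapunov functions," *SIAM J. Control Optim.*, vol. 52, 2014.

[3] M. Philippe and R. M. Jungers, "A complete characterization of the ordering of path-complete methods," *Hybrid Systems: Computation and Control (HSCC)*, 2019.

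[4] V. Debauche, M. Della Rossa and R. M. Jungers, "Necessary and sufficient conditions for template-dependent ordering of path-complete Lyapunov methods," *HSCC*, 2022.

[5] V. Debauche, M. Della Rossa and R. M. Jungers, "Characterization of the ordering of path-complete stability certificates with addition-closed templates," *HSCC*, 2023.

[6] V. Debauche, M. Della Rossa and R. M. Jungers, "Comparison of path-complete Lyapunov functions via template-dependent lifts," *Nonlinear Analysis: Hybrid Systems*, 2022. arXiv:2110.13474.

[7] V. Debauche, Ph.D. thesis, UCLouvain, 2024.

[8] W. Jongeneel and R. M. Jungers, "On preorders of path-complete Lyapunov functions through lifts," abstract, *Benelux Meeting on Systems and Control*, 2025.

[9] L. Ninite and R. M. Jungers, "Iterative graph lifting for automatic design of path-complete stability certificates," arXiv:2607.00637, 2026.

[10] R. C. Lyndon and P. E. Schupp, *Combinatorial Group Theory*. Springer, 1977.

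[11] C. Aiswarya, A. Manuel and S. Sunny, "Deciding conjugacy of a rational relation," arXiv:2307.06777, 2023.

[12] R. D. Horowitz, "Characters of free groups represented in the two-dimensional special linear group," *Comm. Pure Appl. Math.*, vol. 25, 1972.

[13] I. Kapovich, G. Levitt, P. Schupp and V. Shpilrain, "Translation equivalence in free groups," *Trans. Amer. Math. Soc.*, vol. 359, 2007. arXiv:math/0409284.

[14] R. M. Jungers, *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

[15] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
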